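\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{How Much Safeguarding Does the Adaptive\\ Augmented Lagrangian Method Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive Augmented Lagrangian method of Liu and O'Neill takes full dual steps and projects the multipliers onto a box. Its complexity bound is polynomial in the radius $Y$ of the box, which is huge in practice. We study whether this dependence is real, assuming the usual regularity condition on the whole domain. If the initial penalty or the penalty growth factor exceeds a threshold independent of the accuracy $\epsilon$, the multipliers grow at most like the square root of the number of penalty increases, even with no box. The worst-case final penalty is then $\Theta(\epsilon^{-1}\min\{Y,\sqrt{\log(1/\epsilon)}\})$, and the classical, unsafeguarded method needs $\Ot(\epsilon^{-5/2})$ gradient evaluations for nonconvex constraints. With arbitrary parameters the final penalty can be $\Theta(Y/\epsilon)$, and the unsafeguarded method can cycle between infeasible points. For constraints with condition number $\kappa$, the threshold on the growth factor is exactly $\kappa$ for a fixed penalty schedule. It is asymptotic to $\kappa^2/(1-\tau)$ for the adaptive rule with parameter $\tau$. We also characterize the growing boxes that guarantee termination and eventually become inactive.
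\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ f(x)+g(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are smooth and may be nonconvex, and $g$ is a closed convex function. With $J$ denoting the Jacobian of $c$, the goal is a pair $(x,y)$ such that
\begin{equation}\label{eq:kkt}
\dist\bigl(-\nabla f(x)-J(x)^Ty,\ \partial g(x)\bigr)+\|c(x)\|\le\epsilon .
\end{equation}
The method of Hestenes \cite{Hestenes} and Powell \cite{Powell} approximately minimizes
\begin{equation}\label{eq:sub}
\phi_k(x):=f(x)+g(x)+y_k^Tc(x)+\frac{\beta_k}{2}\|c(x)\|^2
\end{equation}
to obtain $x_{k+1}$, and then moves the multiplier to $y_k+\beta_kc(x_{k+1})$. In its adaptive form, it multiplies the penalty $\beta_k$ by $\gamma>1$ only when $\|c\|$ has not decreased by a factor $\tau<1$.

Complexity proofs need a bound on the multipliers, and they usually obtain it by changing the dual update. Some shorten the dual step \cite{Sahin,Li21}. Liu and O'Neill \cite{LO} keep the full step and, as in ALGENCAN \cite{ABMS}, project the result onto a box $[-Y,Y]^m$. Under a regularity condition they prove a final penalty of $\Oh(Y/\epsilon)$ and a cost of $\Ot(\epsilon^{-3})$, with a constant polynomial in $Y$. Their experiments report a cap of $10^9$. The analysis thus favors a small box, which makes the algorithm resemble a penalty method, while the computations use a very large one. This raises a question: \emph{does the cost really depend on the radius, and what happens when the box is removed?}

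\textbf{Contributions}: We answer this question with matching upper and lower bounds. We assume the regularity condition on the whole domain of $g$, and we take $g$ to be Lipschitz on its domain. Both requirements are stronger than those of \cite{LO}; see Section \ref{sec:assumptions}.
\begin{enumerate}
\item Once $\|y_k\|/\beta_k$ falls below a constant, the multipliers limit their own growth. After $j$ penalty increases their norm is $\Oh(\sqrt j)$ (Theorem \ref{thm:growth}). No box is needed for this if $c$ is affine, if $\beta_1$ or $\gamma$ is large enough, or if the subproblems are solved globally.
\item In these cases the final penalty is $\Oh(\epsilon^{-1}\min\{Y,\sqrt{\log(1/\epsilon)}\})$ and the total cost is $\Ot(\epsilon^{-5/2})$, uniformly over $1\le Y\le\infty$ (Theorems \ref{thm:outer} and \ref{thm:total}). A problem in three variables attains the bounds on the multipliers and on the penalty (Theorem \ref{thm:sqrt}).
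\item For every choice of parameters there is a regular problem on which the unsafeguarded method cycles, with projected gradient as the inner solver. With a box, the bound $\Oh(Y/\epsilon)$ of \cite{LO} is attained (Theorem \ref{thm:cycle}).
\item Let $\kappa$ be the condition number defined in \eqref{eq:constants}. Under a fixed schedule, the box can always be removed if $\gamma>\kappa$, and it cannot if $\gamma<\kappa$. Under the adaptive rule with $\tau\kappa>1$, the threshold lies between $(\kappa^2-3)/(1-\tau)$ and $\kappa^2/(1-\tau)$ (Theorem \ref{thm:threshold}). Adaptivity therefore squares the threshold.
\item A box whose radius grows faster than $\sqrt{\log\beta_k}$ and slower than $\beta_k$ works for all parameters, and it is inactive after boundedly many penalty increases. Both ends of this range are sharp (Corollary \ref{cor:window}).
\end{enumerate}

\section{Related Work}

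Kanzow and Steck \cite{KS} showed by example that safeguarding can improve global convergence. Birgin et al.\ \cite{BHMR} proved stationarity of limit points, with or without a safeguard, under a strong quasinormality condition. For the safeguarded method, Andreani et al.\ \cite{AHPS} showed that an error bound, or equivalently a Polyak--\L ojasiewicz inequality for $\|c\|^2$, keeps the unprojected multipliers bounded. Kanzow and Kr\"uger \cite{KK} extended this to composite objectives, with a bound that grows linearly in the radius. Theorem \ref{thm:sqrt} shows that boundedness fails without the box, and Theorem \ref{thm:growth} gives the rate that replaces it.

The importance of $y_k/\beta_k\to0$ is classical \cite{CGT}. It motivates the growing, or elastic, boxes of De Marchi et al.\ \cite{DHM} and Birgin et al.\ \cite{BDM}, which we adopt. The latter paper extends the outer iteration bounds of Birgin and Mart\'inez \cite{BM} to radii $\beta_k^p$ with $p<1/2$, and needs no constraint qualification. Our results show that, under regularity, such boxes eventually stop acting and the exponent $p$ does not affect the rate.

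Several complexity results allow unprojected full dual steps in other settings. Kong et al.\ \cite{KMM23} treat convex constraints under Slater's condition. Xie and Wright \cite{XW} add a proximal term and assume linearly independent constraint gradients. Liu et al.\ \cite{LDWW} analyze a linearized method that solves a linear system at each step. Grapiglia and Yuan \cite{GY} compare every subproblem value with that of a nearly feasible point, a device also used by Lu and Zhang \cite{LZ}; our condition (C3) comes from this idea. We know of no earlier sharp growth rate for the multipliers under regularity alone, and of no earlier threshold on $\gamma$ in terms of $\kappa$.

Table \ref{tab} lists the closest Augmented Lagrangian results. The exponent $5/2$ is already known for this problem class. The smoothed exact-penalty method of Zuo et al.\ \cite{ZLLX} uses $\Ot(\epsilon^{-5/2})$ matrix-vector products and proximal steps, and only $\Oh(\epsilon^{-2})$ Jacobian evaluations. Our inner solver combines their Huber penalty with the accelerated proximal point scheme of \cite{KMM19,Li21}. The new point in Theorem \ref{thm:total} is that the unmodified multiplier iteration attains this exponent.

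\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Control of multipliers}&\textbf{Final penalty}&\textbf{Complexity}\\
\midrule
Sahin et al.\ \cite{Sahin}&short dual steps&$\Oh(1/\epsilon)$&$\Ot(\epsilon^{-4})$\\
Li et al.\ \cite{Li21}&short dual steps&$\Oh(1/\epsilon)$&$\Ot(\epsilon^{-3})$\\
Liu and O'Neill \cite{LO}&fixed box&$\Oh(Y/\epsilon)$&$\mathrm{poly}(Y)\,\Ot(\epsilon^{-3})$\\
\midrule
Here, under (C1), (C2) or (C3)&fixed box or none&$\Theta(\min\{Y,\sqrt\ell\}/\epsilon)$&$\Ot(\epsilon^{-5/2})$\\
Here, all parameters&radius $\beta_k^p$, $0<p<1$&$\Theta(\sqrt\ell/\epsilon)$&$\Ot(\epsilon^{-5/2})$\\
\bottomrule
\end{tabular}
\caption{Bounds for nonconvex constraints, with $\ell=\log(1/\epsilon)$ and $Y\ge1$. The first three rows assume regularity only at the iterates. Conditions (C1)--(C3) appear in Theorem \ref{thm:growth}.}\label{tab}
\end{table}

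\section{Preliminaries}

\subsection{Notation}
Norms are Euclidean unless marked otherwise. For a closed convex set $X$, the indicator function is $\iota_X$ and the normal cone at $x$ is $N_X(x)$. We write $F=f+g$ and $\ell=\log(1/\epsilon)$, and $\Ot$ hides powers of $\ell$. Implied constants may depend on the problem, the starting pair and $\beta_1,\gamma,\tau$. They never depend on $\epsilon$, and they depend on the safeguard only where we say so.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Smoothness and Boundedness]\label{a1}
On $\R^n$, the maps $\nabla f$ and $J$ are Lipschitz with constants $L_f$ and $L_J$, and bounded in norm by $\lambda_f$ and $\lambda_J$. Moreover, $g=h+\iota_X$, where $X$ is nonempty, closed and convex, and $h:\R^n\to\R$ is convex and $\lambda_h$-Lipschitz. Finally, $F\ge F_{\min}>-\infty$.
\end{assumption}

\begin{assumption}[Regularity]\label{a2}
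There is $\nu\in(0,\lambda_J]$ such that
\[
\nu\|c(x)\|\le\dist\bigl(-J(x)^Tc(x),N_X(x)\bigr)\qquad\text{for all }x\in X.
\]
\end{assumption}

The set $X$ may be unbounded, so slack variables are allowed. Assumption \ref{a2} is the form of regularity used in \cite{LMX,Li24}. When $h=0$ it is the inequality of \cite{Sahin,LO}, required on $X$ instead of at the iterates. It permits rank-deficient Jacobians and unbounded sets of Lagrange multipliers. We will use the constants
\begin{equation}\label{eq:constants}
\kappa=\frac{\lambda_J}{\nu}\ge1,\qquad \Lambda=\frac{\lambda_f+\lambda_h+1/\beta_1}{\nu},\qquad \rho=\frac{L_J}{\nu^2}.
\end{equation}

\section{Algorithm}

\subsection{Main Algorithm}

\begin{algorithm}[h]
\caption{Augmented Lagrangian Method with a General Safeguard}\label{alg:outer}
\begin{algorithmic}[1]
\Require $\epsilon\ge0$; $\beta_1>0$; $\gamma>1$; $\tau\in(0,1)$; radii $0<Y_0\le Y_1\le\dots\le\infty$; $x_1\in X$; $\|y_1\|_\infty\le Y_0$; $j_1=0$.
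\For{$k=1,2,\dots$}
\State Set $\beta_k=\beta_1\gamma^{j_k}$ and $\eta_k=\min\{1/\beta_k,\ \max\{2^{-k},\epsilon/2\}\}$.
\State Find $x_{k+1}\in X$ with $\dist(0,\partial\phi_k(x_{k+1}))\le\eta_k$.
\State Set $\hat y_{k+1}=y_k+\beta_kc(x_{k+1})$. Stop if $(x_{k+1},\hat y_{k+1})$ satisfies \eqref{eq:kkt}.
\State Set $j_{k+1}=j_k$ if $\|c(x_{k+1})\|\le\tau\|c(x_k)\|$, and $j_{k+1}=j_k+1$ otherwise.
\State Let $y_{k+1}$ be the projection of $\hat y_{k+1}$ onto $[-Y_{j_{k+1}},Y_{j_{k+1}}]^m$.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $Y=\sup_jY_j$. With a constant finite radius, Algorithm \ref{alg:outer} is the method of \cite{LO}, with the forcing sequence floored at $\epsilon/2$. With $Y_j\equiv\infty$ it is the classical method. Following \cite{LO}, we call Step 5 the \emph{Adaptive} rule, and we also consider the \emph{Always} rule $j_{k+1}=j_k+1$. Statements cover both rules unless one is named. For the Always rule, read $\tau=0$ in all constants.

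\emph{Stage $j$} is the set of iterations with $j_k=j$. Its penalty is $B_j=\beta_1\gamma^j$, and $a_j$ denotes $\|y_k\|$ at its first iteration. The length of the dual step is
\[
d_k=\beta_k\|c(x_{k+1})\|=\|\hat y_{k+1}-y_k\|.
\]
Only the last iteration of a stage can fail the test in Step 5. Hence
\begin{equation}\label{eq:geom}
d_{k+1}\le\tau d_k\quad\text{if $k$ and $k+1$ lie in one stage and $k+1$ is not its last iteration.}
\end{equation}
The projection satisfies $\|y_{k+1}\|\le\|\hat y_{k+1}\|$. Because the boxes are nested, each coordinate of $y_{k+1}$ lies between the corresponding coordinates of $y_k$ and $\hat y_{k+1}$.

\subsection{Inner Loop Solver}

Our bounds on the multipliers and the penalty hold for any method that carries out Step 3. In particular, they hold on every sample path of the stochastic inner loop of \cite{LO}, which verifies that step before returning. To count gradient evaluations we fix one solver. Define
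\[
M_k=(1+\kappa)\|y_k\|+2\Lambda,\qquad H_k(u)=\max_{\|z\|\le M_k}\Bigl\{z^Tu-\frac{\|z-y_k\|^2}{2\beta_k}\Bigr\},\qquad\tilde\phi_k=F+H_k\circ c .
\]
The gradient $\nabla H_k(u)$ is the projection of $y_k+\beta_ku$ onto the ball of radius $M_k$. Without the restriction on $z$, the maximum would be $y_k^Tu+\frac{\beta_k}2\|u\|^2$. Thus $\tilde\phi_k\le\phi_k$, with equality wherever $\|y_k+\beta_kc(x)\|\le M_k$. Lemma \ref{lem:inner} shows that the truncation is inactive at the output, so Algorithm \ref{alg:inner} solves the original subproblem.

\begin{algorithm}[h]
\caption{Inner Loop Solver}\label{alg:inner}
\begin{algorithmic}[1]
\Require $z_0=x_k$; $\mu_k=1+L_f+L_JM_k$; $L_k=3\mu_k+\beta_k\lambda_J^2$; $T_k=\lceil\sqrt{L_k/\mu_k}\,\log(4L_k/\mu_k)\rceil$.
\For{$p=0,1,\dots$}
\State From $z_p$, apply $T_k$ steps of V-FISTA \cite{Beck} to $\Psi=\tilde\phi_k+\mu_k\|\cdot-z_p\|^2$.
\State Take one more proximal gradient step on $\Psi$, with stepsize $1/L_k$, to obtain $z_{p+1}$.
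\State If $\dist(0,\partial\tilde\phi_k(z_{p+1}))\le\eta_k$, return $x_{k+1}=z_{p+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

Assumptions \ref{a1} and \ref{a2} are in force throughout this section. Since $\partial g=\partial h+N_X$ and $\eta_k\le1/\beta_1$, Step 3 provides a vector $w_k$ with
\begin{equation}\label{eq:normal}
-\bigl(J(x_{k+1})^T\hat y_{k+1}+w_k\bigr)\in N_X(x_{k+1}),\qquad\|w_k\|\le\nu\Lambda .
\end{equation}

\subsection{Growth of the Multipliers}

We begin with a single iteration. The bound on $d_k$ below is the usual one \cite{Sahin,LO}. The triangle inequality would then bound $\|\hat y_{k+1}\|$ with the factor $1+\kappa$, but the sharp threshold requires the factor $\kappa$.

\begin{lemma}\label{lem:step}
For every $k$, we have $\max\{d_k,\|\hat y_{k+1}\|\}\le\kappa\|y_k\|+\Lambda$.
\end{lemma}

\begin{proof}
Drop the indices and put $v=\hat y-y=\beta c(x)$. Since $N_X(x)$ is a cone, Assumption \ref{a2} and \eqref{eq:normal} give $\nu\|v\|\le\|J^Tv-t(J^T\hat y+w)\|$ for every $t\ge0$. Therefore
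\[
\|v\|\le\kappa\|v-t\hat y\|+t\Lambda .
\]
The choice $t=1$ bounds $\|v\|$. The bound on $\|\hat y\|$ follows at once if $v=0$ or $\|\hat y\|\le\|v\|$. Otherwise, let $q=\|v\|/\|\hat y\|\in(0,1)$ and take $t=q^2$. We have
\[
\|v-q^2\hat y\|^2=q^2\bigl(\|\hat y\|^2-2v^T\hat y+\|v\|^2\bigr)=q^2\|y\|^2,
\]
so $q\|\hat y\|\le\kappa q\|y\|+q^2\Lambda$. Dividing by $q$ finishes the proof.
\end{proof}

A whole stage can amplify the multiplier by more. Define
\[
\Gamma=\kappa\quad\text{for the Always rule},\qquad\Gamma=\frac{\kappa^2}{1-\tau}\quad\text{for the Adaptive rule}.
\]

\begin{lemma}\label{lem:stage}
Every iteration $k$ of stage $j$ satisfies $\max\{\|y_k\|,\|\hat y_{k+1}\|,d_k\}\le\Gamma(a_j+2\Lambda)$. Consequently, $a_j\le\Gamma^j(a_0+2j\Lambda)$.
\end{lemma}

\begin{proof}
For the Always rule, the first claim follows directly from Lemma \ref{lem:step}. For the Adaptive rule, put $b=\kappa a_j+\Lambda$. At the first iteration of the stage, the step and the new multiplier both have norm at most $b$. By \eqref{eq:geom}, the subsequent steps other than the last have lengths at most $\tau b,\tau^2b,\dots$. Hence $\|y_k\|\le b/(1-\tau)$ throughout the stage, and Lemma \ref{lem:step} gives the bound $\kappa b/(1-\tau)+\Lambda\le\Gamma(a_j+2\Lambda)$. In particular $a_{j+1}\le\Gamma(a_j+2\Lambda)$, and the second claim follows by induction.
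\end{proof}

These estimates allow exponential growth. To improve them, we test \eqref{eq:normal} against a nearby feasible point. Part (i) below is the standard passage from regularity to an error bound (see, e.g., \cite{AHPS}). Part (ii) is the key inequality. When $\|\hat y_{k+1}\|/\beta_k$ is small, it shows that a long dual step \emph{decreases} the norm of the multiplier.

\begin{lemma}\label{lem:energy}
(i) For every $x\in X$ there is $\bar x\in X$ with $c(\bar x)=0$ and $\|x-\bar x\|\le\|c(x)\|/\nu$.

(ii) For every $k$,
\[
\|\hat y_{k+1}\|^2\le\|y_k\|^2+2\Lambda d_k-\Bigl(1-\frac{\rho\|\hat y_{k+1}\|}{\beta_k}\Bigr)d_k^2 .
\]
\end{lemma}

\begin{proof}
For $0<\nu'<\nu$, let $z$ minimize the coercive function $\|c(\cdot)\|+\nu'\|\cdot-x\|$ over $X$. If $c(z)\neq0$, optimality gives $\dist(-J(z)^Tc(z),N_X(z))\le\nu'\|c(z)\|$, contradicting Assumption \ref{a2}. So $c(z)=0$ and $\nu'\|z-x\|\le\|c(x)\|$. The feasible set is closed, so letting $\nu'\uparrow\nu$ proves (i).

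For (ii), apply (i) at $x=x_{k+1}$ and drop the indices. Since $c(\bar x)=0$, we have $\|c(x)+J(x)(\bar x-x)\|\le\frac\rho2\|c(x)\|^2$. Then \eqref{eq:normal} yields
\[
0\le(J(x)^T\hat y+w)^T(\bar x-x)\le-\hat y^Tc(x)+\frac\rho2\|\hat y\|\|c(x)\|^2+\Lambda\|c(x)\|.
\]
Insert this in the identity $\|\hat y\|^2-\|y\|^2=2\beta\,\hat y^Tc(x)-d^2$.
\end{proof}

Let $E=\Lambda\sqrt{10/(1-\tau)}$ and $D=\gamma E/(\gamma-1)$. We call stage $j$ \emph{settled} if
\[
2\rho\,\Gamma(a_j+D)\le B_j .
\]
The next lemma shows that this property persists, however many iterations a stage contains.

\begin{lemma}\label{lem:settled}
If stage $j$ is settled and stage $j+1$ is reached, then $a_{j+1}^2\le a_j^2+E^2$ and stage $j+1$ is settled.
\end{lemma}

\begin{proof}
Since $D\ge2\Lambda$, Lemma \ref{lem:stage} gives $\rho\|\hat y_{k+1}\|\le\beta_k/2$ throughout stage $j$. By Lemma \ref{lem:energy},
\[
\|y_{k+1}\|^2-\|y_k\|^2\le2\Lambda d_k-\tfrac12d_k^2 .
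\]
The right side is at most $2\Lambda^2$, and it is nonpositive when $d_k\ge4\Lambda$. Before the last iteration of the stage, the steps with $d_k<4\Lambda$ have total length at most $4\Lambda/(1-\tau)$, by \eqref{eq:geom}. Therefore
\[
a_{j+1}^2-a_j^2\le\frac{8\Lambda^2}{1-\tau}+2\Lambda^2\le E^2 .
\]
It follows that $a_{j+1}+D\le a_j+E+D\le\gamma(a_j+D)$, so stage $j+1$ is settled.
\end{proof}

It remains to find one settled stage. The following theorem gives four ways to do so, and only the last involves the safeguard.

\begin{theorem}[Multiplier Growth]\label{thm:growth}
Suppose that one of the following holds:
\begin{enumerate}
\item[(C1)] $\beta_1\ge2\rho\,\Gamma(\|y_1\|+D)$, which is automatic when $c$ is affine;
\item[(C2)] $\gamma>\Gamma$;
\item[(C3)] $\phi_k(x_{k+1})\le\bar F$ for all $k$, where $\bar F\ge F_{\min}$ is a fixed constant;
\item[(C4)] $\liminf_{j\to\infty}Y_j/B_j=0$.
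\end{enumerate}
Then there is a constant $C$, independent of $\epsilon$, such that
\[
\max\{\|y_k\|,\|\hat y_{k+1}\|,d_k\}\le C\min\bigl\{1+Y,\ \sqrt{1+j_k}\bigr\}\qquad\text{for all }k.
\]
Under (C1), (C2) or (C3), the constant is also independent of the radii.
\end{theorem}

\begin{proof}
We first find an index $j_*$, with the stated independence, such that stage $j_*$ is settled if it is reached. Under (C1), take $j_*=0$. Under (C2), Lemma \ref{lem:stage} bounds $a_j/B_j$ by a fixed null sequence. Under (C4), use $a_j\le\sqrt m\,Y_j$.

For (C3), write
\begin{equation}\label{eq:square}
\phi_k(x)=F(x)+\frac{\|y_k+\beta_kc(x)\|^2-\|y_k\|^2}{2\beta_k}.
\end{equation}
This shows that an iteration of stage $j$ increases $\|y\|$ by at most $\min\{d_k,(2B_j(\bar F-F_{\min}))^{1/2}\}$. Lemma \ref{lem:stage} gives $d_k\le e^{\Oh(1+j)}$. By \eqref{eq:geom}, all but $\Oh(1+j)$ steps of the stage therefore have total length at most $1$. Hence $a_{j+1}\le a_j+\Oh((1+j)\sqrt{B_j})$. Summing gives $a_j=\Oh((1+j)\sqrt{B_j})$, so $a_j/B_j$ is again bounded by a fixed null sequence.

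For $j\le j_*$, Lemma \ref{lem:stage} gives $a_j=\Oh(1)$. For $j>j_*$, Lemma \ref{lem:settled} gives $a_j^2\le a_{j_*}^2+E^2(j-j_*)$. We also have $a_j\le\sqrt m\,Y$. A final application of Lemma \ref{lem:stage} proves the claim.
\end{proof}

At a feasible point $\bar x$ we have $\phi_k(\bar x)=F(\bar x)$, so (C3) holds whenever the subproblems are solved globally. It also holds for a descent method started at the better of $x_k$ and a known feasible point.

\subsection{Outer-loop Complexity Result}

The bound on the dual steps now controls the penalty. In the next two theorems, the implied constants depend on the radii only in case (C4).

\begin{theorem}[Outer-loop Complexity]\label{thm:outer}
Suppose that one of (C1)--(C4) holds and $0<\epsilon\le1/2$. Then Algorithm \ref{alg:outer} stops at an iteration $K=\Oh(\ell^2)$, with $j_K=\Oh(\ell)$ and
\[
\beta_K=\Oh\bigl(\epsilon^{-1}\min\{1+Y,\sqrt\ell\}\bigr).
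\]
\end{theorem}

\begin{proof}
At $(x_{k+1},\hat y_{k+1})$, the first term of \eqref{eq:kkt} equals the residual in Step 3. If iteration $k$ does not stop, then
\begin{equation}\label{eq:nostop}
\epsilon<\eta_k+\|c(x_{k+1})\|\le\frac{1+d_k}{\beta_k}.
\end{equation}
Theorem \ref{thm:growth} gives $\epsilon\beta_1\gamma^{j_k}\le1+C\sqrt{1+j_k}$, so $j_k=\Oh(\ell)$. Substituting back yields the asserted bound for $\beta_k$, and hence for $\beta_{k+1}\le\gamma\beta_k$.

The same theorem gives $\|c(x_{k+1})\|=d_k/\beta_k=\Oh(1)$. For $k\ge\log_2(2/\epsilon)$, inequality \eqref{eq:nostop} forces $\|c(x_{k+1})\|>\epsilon/2$. By \eqref{eq:geom}, each stage contains $\Oh(\ell)$ such iterations, so $K=\Oh(\ell^2)$.
\end{proof}

Under (C1), (C2) or (C3), a fixed box is therefore never active once its radius exceeds a constant times $\sqrt\ell$. Part of the argument also survives when regularity is known only at the iterates, since Lemmas \ref{lem:step} and \ref{lem:stage} use it nowhere else. Together with \eqref{eq:nostop}, they show that the unsafeguarded method with $\gamma>\Gamma$ still terminates, with the weaker bound $\beta_K=\Ot(\epsilon^{-1/(1-\log_\gamma\Gamma)})$.

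\subsection{Overall Complexity Result}

We next bound the work in one subproblem by the decrease that it achieves.

\begin{lemma}\label{lem:inner}
Algorithm \ref{alg:inner} returns a point satisfying Step 3 of Algorithm \ref{alg:outer}. The decrease $\Delta_k=\phi_k(x_k)-\phi_k(x_{k+1})$ is nonnegative, and the number of passes through the loop is at most $1+16\mu_k\Delta_k/\eta_k^2$.
\end{lemma}

\begin{proof}
We omit the subscript $k$ where possible. The function $f+H\circ c$ is a maximum of $\mu$-weakly convex functions, and its gradient is $(\mu+\beta\lambda_J^2)$-Lipschitz. Thus $\Psi$ is the sum of $g$ and a $\mu$-strongly convex function with $L$-Lipschitz gradient. For such a sum, with minimizer $z^*$, \cite[Theorem 10.42]{Beck} states that $T$ steps of V-FISTA from $z_p$ produce a point $z$ with
\[
\Psi(z)-\Psi(z^*)\le\bigl(1-\sqrt{\mu/L}\bigr)^T\Bigl(\delta+\frac\mu2\|z_p-z^*\|^2\Bigr),\qquad\delta:=\Psi(z_p)-\Psi(z^*).
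\]
By strong convexity and the choice of $T$, this is at most $\mu\delta/(2L)$. The final proximal gradient step satisfies the standard inequalities
\[
\Psi(z_{p+1})\le\Psi(z)-\tfrac L2\|z_{p+1}-z\|^2,\qquad\dist(0,\partial\Psi(z_{p+1}))\le2L\|z_{p+1}-z\|.
\]
Hence $\dist(0,\partial\Psi(z_{p+1}))^2\le4\mu\delta$ and $\tilde\phi(z_p)-\tilde\phi(z_{p+1})\ge\delta/2+\mu\|z_{p+1}-z_p\|^2$. Combining these,
\begin{equation}\label{eq:decrease}
\dist(0,\partial\tilde\phi(z_{p+1}))^2\le8\mu\delta+8\mu^2\|z_{p+1}-z_p\|^2\le16\mu\bigl(\tilde\phi(z_p)-\tilde\phi(z_{p+1})\bigr).
\end{equation}
Since $\tilde\phi\ge F_{\min}-\|y\|^2/(2\beta)$, the loop terminates.

At the output $x$, put $v=\beta c(x)$ and write $\nabla H(c(x))=\theta(y+v)$ with $\theta\in(0,1]$. As in \eqref{eq:normal}, we have $-(\theta J^T(y+v)+w)\in N_X(x)$ for some $\|w\|\le\nu\Lambda$. Assumption \ref{a2} then gives $\nu\theta\|v\|\le\|\theta J^Ty+w\|$, so
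\[
\|\nabla H(c(x))\|\le(1+\kappa)\|y\|+\Lambda<M .
\]
The projection lies in the open ball, and therefore $\|y+v\|<M$. Thus $\tilde\phi=\phi$ near $x$, and Step 3 holds. Finally, $0\le\tilde\phi(x_k)-\tilde\phi(x_{k+1})\le\Delta_k$, and \eqref{eq:decrease} bounds the number of passes.
\end{proof}

\begin{theorem}[Overall Complexity]\label{thm:total}
Under the conditions of Theorem \ref{thm:outer}, Algorithms \ref{alg:outer} and \ref{alg:inner} find a pair satisfying \eqref{eq:kkt} with $\Ot(\epsilon^{-5/2})$ evaluations of $\nabla f$, of $c$, of products with $J^T$, and of the proximal map of $g$.
\end{theorem}

\begin{proof}
Since $\|y_{k+1}-y_k\|\le d_k$,
\[
\phi_{k+1}(x_{k+1})-\phi_k(x_{k+1})=(y_{k+1}-y_k)^Tc(x_{k+1})+\frac{\beta_{k+1}-\beta_k}2\|c(x_{k+1})\|^2\le\frac{\gamma+1}2\cdot\frac{d_k^2}{\beta_k}.
\]
By \eqref{eq:geom} and Theorem \ref{thm:growth}, these terms add up to $\Oh((1+j)\gamma^{-j})$ over stage $j$, and so to $\Oh(1)$ over the run. By \eqref{eq:square}, $\phi_K\ge F_{\min}-\|y_K\|^2/(2\beta_K)\ge F_{\min}-\Oh(1)$. Telescoping gives $\sum_{k\le K}\Delta_k=\Oh(1)$.

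Theorems \ref{thm:growth} and \ref{thm:outer} give $1\le\mu_k=\Oh(\sqrt\ell)$, $\eta_k^{-1}=\Oh(\sqrt\ell/\epsilon)$ and $T_k=\Ot(\epsilon^{-1/2})$. By Lemma \ref{lem:inner}, there are $K+\Ot(\epsilon^{-2})$ passes in total. Each costs $\Oh(T_k)$ evaluations.
\end{proof}

\section{Worst-case Examples}

We now show that the bounds on the multipliers and the penalty are sharp, and we examine the necessity of (C2) and (C4). All examples have $h=0$. Where Assumption \ref{a1} requires it, functions are multiplied by a smooth cutoff equal to one near $X$.

The lower bounds on the penalty share one mechanism. A coordinate of the multiplier first becomes large. It must then return to zero, although the corresponding constraint can only be slightly negative.

\begin{lemma}\label{lem:discharge}
Consider a run that stops at iteration $K$, and let $R,Z>0$. Suppose that $c_m\ge-R\epsilon$ on $X$ and $d_k\le RZ$ for all $k$. If $(y_k)_m\ge Z$ for some $k\le K$ and $(\hat y_{K+1})_m\le0$, then $\beta_K=\Omega(Z/\epsilon)$, with a constant depending only on $R,\gamma,\tau$.
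\end{lemma}

\begin{proof}
Iteration $k$ lowers the last coordinate by at most $\min\{R\epsilon\beta_k,d_k\}\le\sqrt{R\epsilon\beta_kd_k}$. By \eqref{eq:geom}, the total over stage $j$ is at most $2R\sqrt{\epsilon B_jZ}/(1-\sqrt\tau)$. Summing over the stages gives
\[
Z\le\frac{2R\sqrt{\epsilon\beta_KZ}}{(1-\sqrt\tau)(1-\gamma^{-1/2})}.\qedhere
\]
\end{proof}

\subsection{Exact Subproblem Solutions}

Let $\psi(u)=\int_0^{|u|}(\log(e+1/s))^{-1/2}\,ds$. This function is even, convex and continuously differentiable, with $\psi'(0)=0$ and $\psi(u)<|u|$ for $u\ne0$. For $A>0$, consider
\begin{equation}\label{eq:exA}
f(t,u,v)=Atu,\qquad c(t,u,v)=(u,\ v-2\epsilon),\qquad X=\{|t|\le1,\ |u|\le1,\ v\ge\psi(u)\}.
\end{equation}
For $x=(t,u,v)\in X$, the point $x-J^Tc(x)=(t,0,2\epsilon)$ also lies in $X$. So $-J^Tc(x)$ has a nonpositive inner product with every normal vector, and Assumption \ref{a2} holds with $\nu=\lambda_J=1$. Condition (C1) holds because $c$ is affine. The constants in \eqref{eq:constants} do not depend on $\epsilon$.

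\begin{theorem}[Sharpness of the Rates]\label{thm:sqrt}
Apply Algorithm \ref{alg:outer} to \eqref{eq:exA} with $y_1=0$, and solve each subproblem globally.
\begin{enumerate}
\item[(i)] Let $\epsilon=0$. Then every stage is reached. Without a safeguard, $a_j=\Theta(\sqrt j)$ as $j\to\infty$. If $\liminf_jY_j/\sqrt j<\infty$ and $A$ is large enough, the projection is active in infinitely many stages.
\item[(ii)] Let $A=1$ and $Y_j\equiv Y\in[1,\infty]$. Then $\beta_K=\Omega(\epsilon^{-1}\min\{Y,\sqrt\ell\})$ as $\epsilon\downarrow0$, uniformly in $Y$. For any fixed radii with $Y_j/\sqrt j\to\infty$, we have $\beta_K=\Omega(\epsilon^{-1}\sqrt\ell)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an iteration with penalty $\beta$ and multiplier $(p,q)$. Let $(t,u,v)$ be the computed minimizer, and put $r=|u|$ and $\hat q=q+\beta(v-2\epsilon)$. Optimizing over $t$ and the sign of $u$ shows that $(r,v)$ minimizes
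\[
-(A+|p|)r+\tfrac\beta2r^2+q(v-2\epsilon)+\tfrac\beta2(v-2\epsilon)^2\quad\text{over }0\le r\le1,\ v\ge\psi(r).
\]
In the variables $r$ and $v-\psi(r)\ge0$, the optimality conditions give
\begin{equation}\label{eq:optA}
\hat q\ge0,\qquad\hat q=0\ \text{ if }v>\psi(r),\qquad\beta r+\hat q\,\psi'(r)\ge A\ \text{ if }r<1 .
\end{equation}
In particular, $q\ge0$ throughout the run.

Let $i$ be large and put $\omega=\sqrt{i\log\gamma}$. In stages $i,\dots,2i-1$ we have $\beta\ge A$, and both $\psi'(A/(4\beta))$ and $\psi'(A/(2\beta))$ lie in $[1/(2\omega),2/\omega]$. If $r\ge A/(2\beta)$, then
\[
\beta v\ge\beta\psi(r)\ge\tfrac A4\,\psi'\bigl(A/(4\beta)\bigr)\ge A/(8\omega).
\]
If $r<A/(2\beta)$, then \eqref{eq:optA} gives $\hat q\ge A\omega/4$. Provided that $\epsilon B_{2i}\le A/(32\omega)$, every iteration of these stages therefore satisfies
\[
\hat q\ge\min\{q+A/(16\omega),\ A\omega/4\}.
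\]
If stage $2i$ is reached, there have been at least $i$ such iterations. At its start we thus have
\begin{equation}\label{eq:charge}
q\ge\min\{\vartheta A\sqrt i,\ Y_i\},
\end{equation}
where $\vartheta>0$ depends only on $\gamma$. The term $Y_i$ can be dropped if the projection was inactive in these stages.

For (i), condition \eqref{eq:optA} excludes $r=0$, so the run never stops. In an infinite stage, $d_k$ would decay geometrically. Then $\hat q$ would stay bounded while $r\to0$, contradicting \eqref{eq:optA}. So every stage is reached. Since $v\ge0$, the coordinate $q$ is nondecreasing. If the projection is eventually inactive, \eqref{eq:charge} gives $Y_j\ge q\ge\vartheta A\sqrt{\lfloor j/2\rfloor}$ at the start of every sufficiently late stage $j$. Together with Theorem \ref{thm:growth}, this proves the remaining claims.

For (ii), the last iteration has $\|c\|\le\epsilon$, so $r\le\epsilon$ and $v\ge\epsilon>\psi(r)$. By \eqref{eq:optA}, it has $\hat q=0$ and $\beta_K\ge1/\epsilon$. Take the largest $i$ with $B_{2i}\le\epsilon^{-1/2}$, so that $i=\Theta(\ell)$. For small $\epsilon$, stage $2i$ is reached and \eqref{eq:charge} applies. Its right side $Z$ is of order $\min\{Y,\sqrt\ell\}$ for both kinds of radii. Theorems \ref{thm:growth} and \ref{thm:outer} give $d_k=\Oh(Z)$, and Lemma \ref{lem:discharge} completes the proof.
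\end{proof}

\subsection{Projected Gradient Subproblem Solutions}

The next example shows that regularity alone does not produce a settled stage. It uses the inner solver analyzed in \cite{LO}: projected gradient, started at $x_k$ and stopped at the first point that satisfies Step 3. The stepsize may be any positive number that is constant within each subproblem.

\begin{theorem}[Dependence on the Radius]\label{thm:cycle}
Fix $\beta_1,\gamma,\tau$, take $y_1=0$, and use this inner solver.
\begin{enumerate}
\item[(i)] If $\liminf_jY_j/B_j>0$, there are a problem satisfying Assumptions \ref{a1} and \ref{a2} and a point $x_1$ such that, for all small $\epsilon$, the iterates alternate forever between two infeasible points.
\item[(ii)] For all small $\epsilon>0$ there are a problem satisfying these assumptions, with constants independent of $\epsilon$, and a point $x_1$ such that $\beta_K=\Omega(Y/\epsilon)$ for every constant radius $Y\in[4\gamma\beta_1,\infty)$.
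\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The constraints.} Put $b=1/(2\gamma)$ and
\[
P(t)=(1-b)\,t(2-t)-\tfrac1{10}t(1-t),\qquad Q(t)=(1-2b)\,t(2-t)+\tfrac1{10}t(1-t).
\]
On $[0,1]$ we have $\frac25t\le P\le1-b$ and $Q\ge0$. Also, $P'(1)=-Q'(1)=\frac1{10}$. With $W=(1-b)^2+(1-2b)^2\ge\frac14$, expansion gives, for $0<t\le1$,
\begin{equation}\label{eq:PQ}
\frac{PP'+QQ'}{t}=\frac b{10}+(1-t)\Bigl[2(2-t)W-\frac{b(5-4t)}{10}-\frac{2t-1}{50}\Bigr]\ge\frac b{10}.
\end{equation}
For small $\delta\ge0$, define on $X_0=[-\frac\pi3,\frac\pi3]\times[0,1]^2$ the map
\[
c^\delta(\theta,t,v)=\bigl(\sin\theta,\ \ \cos\theta-1+P(t),\ \ Q(t)+v-\delta(1-t)^2\bigr).
\]
Its only zero is $x^\delta=(0,0,\delta)$.

\emph{Regularity.} We claim that the origin is the only stationary point of $\frac12\|c^0\|^2$ on $X_0$. The derivative in $v$ is $Q+v$, which forces $v=0$. The function then equals $(1-P)(1-\cos\theta)+\frac12(P^2+Q^2)$. Its derivative in $\theta$ forces $\theta=0$, and \eqref{eq:PQ} then forces $t=0$.

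The Jacobian of $c^0$ is invertible at the origin. On a fixed neighborhood of the origin, and uniformly in small $\delta$, we therefore have $\|c^\delta(x)\|=\Theta(\|x-x^\delta\|)$ and $c^\delta(x)^TJ(x)(x-x^\delta)\ge\frac12\|c^\delta(x)\|^2$. Every normal vector at $x$ has a nonnegative inner product with $x-x^\delta$, so the regularity inequality holds on this neighborhood. On the rest of $X_0$, the right side of that inequality is positive and lower semicontinuous for $\delta=0$. It is thus bounded away from zero, and it changes by $\Oh(\delta)$ with $\delta$. Hence Assumption \ref{a2} holds uniformly for small $\delta$.

\emph{The cycle.} Put $a=\sqrt3/(2\gamma+2)$, $s^\pm=(\pm a,b,2b)$ and $x^\pm=(\pm\frac\pi3,1,0)$. Direct substitution gives
\begin{equation}\label{eq:cycle}
s^\mp+c^\delta(x^\pm)=\gamma s^\pm,\qquad\|c^\delta(x^+)\|=\|c^\delta(x^-)\|\ge\sqrt3/2 .
\end{equation}
Given $\sigma>0$, choose $0<\zeta<\beta_1^2\sigma^2a/2$ and set
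\[
X=\zeta X_0,\qquad c(x)=\sigma c^\delta(x/\zeta),\qquad f(x)=\beta_1\sigma\,(s^-)^Tc(x),\qquad x_1=\zeta x^- .
\]
Let $\epsilon<\sigma\sqrt3/2$. We claim that, until the projection first acts,
\begin{equation}\label{eq:invariant}
x_k=\zeta x^\mp\quad\text{and}\quad y_k=\sigma(\beta_ks^\mp-\beta_1s^-),
\end{equation}
with the upper sign for odd $k$. This holds for $k=1$. If it holds for $k$, then up to a constant $\phi_k$ equals $\frac12\beta_k\sigma^2\|c^\delta(x/\zeta)+s^\mp\|^2$ on $X$. On the edge $t=1$, $v=0$, we have $c^\delta+s^\mp=(\sin\theta\mp a,\cos\theta,1)$, so the gradient is
\[
\frac{\beta_k\sigma^2}{\zeta}\Bigl(\mp a\cos\theta,\ \ \frac{\cos\theta-1}{10},\ \ 1\Bigr).
\]
Projected gradient stays on this edge and reaches the corner $\zeta x^\pm$ in finitely many steps. The residual is zero at that corner. Elsewhere on the edge it is at least $\beta_1\sigma^2a/(2\zeta)>\eta_k$. Thus $x_{k+1}=\zeta x^\pm$. By \eqref{eq:cycle}, the method does not stop, the penalty increases, and $\hat y_{k+1}=\sigma(\beta_{k+1}s^\pm-\beta_1s^-)$. This proves the claim, and it also shows that $\|\hat y_{k+1}\|_\infty\le2\sigma\beta_{k+1}$.

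For (i), take $\delta=0$ and choose $\sigma$ with $2\sigma B_j\le Y_j$ for all $j$. The projection then never acts.

For (ii), take $\sigma=1$. Let $\nu$ be a regularity constant for $c$ that is valid for all small $\delta$, and set $\delta=2\epsilon/(\nu\zeta)$. Relation \eqref{eq:invariant} holds up to the last $k$ with $2\beta_1\gamma^{k-1}\le Y$. At that iteration,
\[
(y_k)_3=(\beta_k-\beta_1)/\gamma\ge Z:=Y/(4\gamma^2).
\]
The run stops because (C4) holds. By Lemma \ref{lem:energy}(i), its last point is within $\epsilon/\nu$ of $\zeta x^\delta$, so $0<v<1$ there. Stationarity in $v$ gives $(\hat y_{K+1})_3\le\zeta\epsilon-\beta_1/\gamma\le0$ for small $\epsilon$. Finally, $c_3\ge-\delta$ on $X$, and $d_k=\Oh(Y)$ by Lemma \ref{lem:step}. Lemma \ref{lem:discharge} now applies.
\end{proof}

Together, the two examples determine which safeguards work without knowledge of the problem constants.

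\begin{corollary}[Admissible Radii]\label{cor:window}
Fix $\beta_1,\gamma,\tau$ and the radii, and consider all problems satisfying Assumptions \ref{a1} and \ref{a2}. Every run with $\epsilon>0$ stops if and only if $\liminf_jY_j/B_j=0$. When this holds, every run with $\epsilon=0$ uses the projection in only finitely many stages if and only if $Y_j/\sqrt j\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency of the two conditions follows from the proof of Theorem \ref{thm:outer} and from Theorem \ref{thm:growth}, respectively. Necessity follows from Theorems \ref{thm:cycle}(i) and \ref{thm:sqrt}(i).
\end{proof}

\subsection{The Threshold on the Penalty Growth Factor}

We finally show that the constant $\Gamma$ in (C2) is the right one. The following lemma reduces the question to plane geometry.

\begin{lemma}\label{lem:realize}
Let $1<\kappa'<\kappa$. For $k\ge1$, let $u_k,n_k\in\R^2$ satisfy $\|u_k\|\ge1$, $\|n_k\|=1$ and $\sin\angle(u_k,n_k)\ge1/\kappa'$. Put $z_k=(u_k,k)\in\R^3$. There is a map $c:\R^3\to\R^2$ satisfying Assumptions \ref{a1} and \ref{a2}, with $f=g=0$ and $\lambda_J/\nu\le\kappa$, such that $c(z_k)=u_k$ for all $k$ and $c(u,0)=u$ for all $u$. Moreover, $z_k$ is a local minimizer of $\|y+\beta c(\cdot)\|^2$ whenever $y+\beta u_k$ is parallel to $n_k$.
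\end{lemma}

\begin{proof}
Let $\Pi$ delete the third coordinate, and let $0<\delta<1/2$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|r\chi'(r)|\le\delta$. A slowly varying function of $\log r$ will do. Define
\[
c(x)=\Pi x-\sum_{k\ge1}\chi(\|x-z_k\|)\,n_kn_k^T\,\Pi(x-z_k).
\]
The summands have disjoint supports and uniformly bounded second derivatives, so $J$ is Lipschitz. Outside the supports, $J=\Pi$. On the $k$th support, $\|c-u_k\|\le\delta$, and $J$ is within $\delta$ of $(I-\chi n_kn_k^T)\Pi$. Hence $\|J\|\le1+\delta$. Since $\|c\|\ge1/2$ there, we also have
\[
\|J^Tc\|\ge\|(I-n_kn_k^T)c\|-\delta\|c\|\ge(1/\kappa'-5\delta)\|c\|.
\]
This gives $\lambda_J/\nu\le\kappa$ for small $\delta$. Near $z_k$, the vector $c(x)-u_k$ is orthogonal to $n_k$, which proves the last claim.
\end{proof}

\begin{theorem}[Threshold for Removing the Safeguard]\label{thm:threshold}
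Let $Y_j\equiv\infty$, $\kappa>1$ and $\beta_1>0$. Consider the problems satisfying Assumptions \ref{a1} and \ref{a2} with $\lambda_J/\nu\le\kappa$. If $\gamma>\Gamma$, every run with $\epsilon>0$ stops. In each of the following cases, there are such a problem and a run on it in which every $x_{k+1}$ is an exact local minimizer of $\phi_k$ and $\|c(x_{k+1})\|\ge1$ for all $k$:
\begin{enumerate}
\item[(i)] either rule is used and $\gamma<\kappa$;
\item[(ii)] the Adaptive rule is used, $\tau\kappa>1$, and $\gamma<(\kappa^2-3)/(1-\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is case (C2) of Theorem \ref{thm:outer}. For the rest, choose $\kappa'\in(1,\kappa)$ so that the inequalities of the case at hand also hold for $\kappa'$. It suffices to construct nonzero points $y_k\in\R^2$ with
\begin{equation}\label{eq:plane}
\sin\angle(y_{k+1}-y_k,\ y_{k+1})\ge1/\kappa'\qquad\text{and}\qquad\inf_k\|u_k\|>0,
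\end{equation}
where $u_k=(y_{k+1}-y_k)/\beta_k$ and the penalties follow the given rule with $c(x_{k+1})=u_k$. Indeed, we can rescale so that $\|u_k\|\ge1$, apply Lemma \ref{lem:realize} with $n_k=y_{k+1}/\|y_{k+1}\|$, and take $x_{k+1}=z_k$. We start at $x_1=(u_0,0)$, with $\|u_0\|$ so large that the first test passes.

From a point of norm $a$, the following two moves satisfy the angle condition.
\begin{itemize}
\item A \emph{long move} with factor $q\in(1,\kappa']$ is a step of length $a\sqrt{q^2-1}$ orthogonal to the current point. The new norm is $qa$, and the sine in \eqref{eq:plane} is $1/q$.
\item A \emph{short move} of length $d\le a$ makes the angle $\alpha=\arcsin(1/\kappa')$ with the new point. By the law of cosines, the new norm can be taken to be
\[
d\cos\alpha+\sqrt{a^2-d^2\sin^2\alpha}\ \ge\ a+(1-2/\kappa'^2)\,d .
\]
\end{itemize}

In case (i), use only long moves with factor $\kappa'$. At each iteration the step length grows by the factor $\kappa'$, and the penalty grows by at most $\gamma<\kappa'$. So \eqref{eq:plane} holds.

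In case (ii), we may assume $\gamma\ge\kappa$, and we have $\kappa'^2>3$. Put $q=\min\{\kappa',\tau\gamma\}>1$ and fix a large integer $p$. Repeat the following block: a long move with factor $q$, whose length we call $d$; then short moves of lengths $\tau d,\dots,\tau^pd$; then a long move with factor $\kappa'$. The short moves are allowed because $d$ is less than the norm after the first move, and every move increases the norm.

Each block is exactly one stage. To see this, suppose that its first move passes the test. The short moves then pass with equality. The last move is longer than $d$, so it fails. The first move of the next block is longer than that last move by the factor
\[
\frac{\sqrt{q^2-1}}{\sqrt{1-1/\kappa'^2}}\le q\le\tau\gamma .
\]
The penalty has grown by the factor $\gamma$, so this move passes the test.

It remains to check that a block multiplies the norm by at least $\gamma$. If $q=\tau\gamma$, the factor is at least $q\kappa'>\gamma$. If $q=\kappa'$, then $\sqrt{\kappa'^2-1}\ge\kappa'(1-1/\kappa'^2)$ shows that the factor is at least
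\[
\kappa'^2\Bigl[1+\Bigl(1-\frac2{\kappa'^2}\Bigr)\Bigl(1-\frac1{\kappa'^2}\Bigr)\sum_{i=1}^p\tau^i\Bigr]\ge(\kappa'^2-3)\sum_{i=0}^p\tau^i,
\]
which exceeds $\gamma$ for large $p$. Hence $a_j/B_j$ is nondecreasing. Every step of stage $j$ has length at least $\tau^pa_j\sqrt{q^2-1}$, and \eqref{eq:plane} follows.
\end{proof}

These runs are permitted by Step 3, but they need not satisfy $\phi_k(x_{k+1})\le\phi_k(x_k)$. We have not determined the threshold for inner solvers that are descent methods. Theorem \ref{thm:cycle} shows that, even for them, no single value of $\gamma$ works on all regular problems.

\section{Conclusion}

On regular problems, the safeguard is needed only to make the multiplier small relative to the penalty at the start of one stage. From then on, the full dual step keeps the multiplier of order at most $\sqrt{\log\beta_k}$, and this order can be attained. A large initial penalty, a large growth factor or global subproblem solutions serve the same purpose, and the complexity is then independent of the radius. For arbitrary parameters, the factor $Y$ in the penalty bound of \cite{LO} cannot be removed. A radius such as $\sqrt{\beta_k}$ guarantees termination for all parameters and reduces to the classical method after boundedly many penalty increases.

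Two questions remain open. One is the exact threshold on $\gamma$ for descent solvers. The other is the sharp growth rate of the multipliers under H\"older-type regularity conditions.

\end{document}
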